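\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rev}{\mathcal{R}}
\newcommand{\cut}{\operatorname{cut}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sensor--Budget Tradeoffs in the Control of Epidemics on Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the number of observed nodes trades off against the treatment budget needed to eradicate a networked epidemic. Our model is the exact continuous-time Susceptible-Infected-Susceptible (SIS) process on a connected, undirected $n$-node graph of bounded degree, with a uniform nominal infection rate and recovery only through treatment. Under full observation, a budget of order $W+\log n$ is known to suffice, where $W$ is the cutwidth. We prove that $k$ suitably placed, fixed sensors permit extinction in expected time $O(n^2)$ with budget $(W+\log^2 n)\exp(O(\sqrt{R_k}))$, where $R_k$ is the least radius at which $k$ balls cover the graph. We also show that observing any fixed fraction of the nodes, suitably placed, attains the budget $O(W+\log n)$. When balls grow exponentially, the factor paid for observing one node in $s\ge2$ is $\exp(O(\sqrt{\log s}))$. We conclude by showing that this factor is optimal in the worst case, up to the constant in the exponent, against all sensor placements and all controllers.
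\end{abstract}

\section{Introduction}

A controller which can see where an epidemic is can concentrate its treatment there. One which cannot must also treat healthy nodes. Observation and treatment are both expensive, whether the network carries a disease or malware, so a designer needs to know the rate at which one can be exchanged for the other. The survey \cite{npp} covers epidemic control broadly; here we review the work which bears on this question.

Many designs use no observations. Static allocations can be optimized for the mean field model \cite{preciado}, and healing rates proportional to degree extinguish the stochastic process quickly \cite{borgs}. The latter policy needs a budget proportional to the number of nodes, $n$, even on a path.

Feedback can do much better. Drakopoulos, Ozdaglar and Tsitsiklis \cite{dot14} considered a fully observed graph of maximum degree $\Delta$ and cutwidth $W$. They showed that a total healing rate $r\ge\max\{4W,16\Delta\log_2n\}$ gives expected extinction time at most $26n/r$ for large $n$. They also proved that a budget of order $W$ is necessary when $\Delta$ is bounded and $W$ is linear in $n$ \cite{dot17}. A polynomial-time version of their policy is given in \cite{yi}.

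Less is known under incomplete observation. Watkins, Nowzari and Pappas \cite{wnp} introduced a model in which only a fixed \emph{observer set} of nodes is visible. They constructed an exact filter and a feedback controller for the discrete-time process when this set is a vertex cover of the moralized spreading graph. On a connected undirected network, such a set contains at least half of the nodes, and they asked what can be done when the condition fails. Hoffmann and Caramanis \cite{hc} studied noisy or absent observations on the complete binary tree. They showed that, without observations, no polylogarithmic budget gives polynomial extinction time, while a budget of order $n^{\epsilon}$ does for every $\epsilon>0$. Protecting the neighbors of observer nodes was explored numerically in \cite{thy}. We know of no earlier result which determines how the budget depends on the size of the observer set.

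\paragraph*{\textbf{Statement of Contributions}}
We combine the observation model of \cite{wnp} with the continuous-time budget model of \cite{dot14}, on connected undirected graphs of bounded degree. We show that control does not require exact inference, and bound the budget in terms of the distance from the nodes to the observer set. Our contributions are: (i) a controller which works with any nonempty observer set (Section \ref{sec:control}); (ii) a sensor placement for networks of small cutwidth (Section \ref{sec:check}); and (iii) a lower bound which holds for every placement and every controller on a family of networks (Section \ref{sec:lower}). Together they show that, on networks whose balls grow exponentially and whose cutwidth exceeds a fixed power of $\log n$, observing one node in $s$ costs a worst-case budget factor of $\exp(\Theta(\sqrt{\log s}))$ over the cutwidth, for all large $s$ (Section \ref{sec:observe}).

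Several ingredients are borrowed. Curing along an ordering of small width, and comparing excursions to a random walk, come from \cite{dot14}. We owe to \cite{hc} the ideas of treating a buffer around a cut without observing it, and of proving lower bounds through escapes into unprotected subtrees.

\subsection{Notation}
For a node set $A$, we write $N_j(A)$ for the nodes within distance $j$ of $A$, and $\cut(A)$ for the number of edges leaving $A$. Degrees are at most $\Delta\ge3$, so a ball of radius $j$ has at most $\Delta^{j+1}$ nodes, and
\begin{equation}\label{eq:volume}
\max\{|N_j(A)\setminus A|,\ \cut(N_j(A))\}\le\Delta^j\cut(A).
\end{equation}
The letter $C$ denotes positive constants which depend only on $\Delta$ and may change between occurrences. Numbered constants are fixed, and also depend only on $\Delta$. Logarithms are natural unless a base is shown.

\section{Modeling and Problem Statement}

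The process evolves on a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. An infected node $i$ heals at rate $\delta_i(t)\ge0$, and infects each susceptible neighbor $j$ at rate $\beta_{ij}(t)\in(0,1]$. Without intervention, $\delta_i=0$ and $\beta_{ij}=1$.

A \emph{controller} with observer set $\Obs\subseteq V$ and budget $r$ selects the rates using $G$, its own randomness, and the past states of the nodes in $\Obs$. At all times it must satisfy
\begin{equation}\label{eq:budget}
\sum_{i}\delta_i(t)+\sum_{(i,j)}\Big(\frac1{\beta_{ij}(t)}-1\Big)\le r,
\end{equation}
where the second sum is over ordered pairs of neighbors. The controllers we construct leave $\beta_{ij}=1$, while our lower bound permits both kinds of control.

A set is \emph{clean} if it contains no infected node, and $\tau$ is the first time that $V$ is clean. We seek the least budget for which $\bE\tau$ is polynomial in $n$ from every initial state. Throughout, we fix an ordering of $V$, and let $P_i$ be its first $i$ nodes, with $P_i=V$ for $i\ge n$. We choose the ordering to minimize $W=\max_i\cut(P_i)$, so that $W$ is the cutwidth.

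We use the graphical representation of the process \cite{harris}. Each ordered pair of neighbors carries a unit-rate Poisson process of \emph{arrows}, with independent labels uniform on $[0,1]$. An arrow is \emph{effective} if its label is at most $\beta_{ij}(t)$. Each node carries a unit-intensity Poisson process of points $(t,x)\in[0,\infty)^2$, and a point is effective if $x\le\delta_i(t)$. Effective arrows transmit infection, and effective points heal.

Two standard facts will be used repeatedly. First, suppose that particles give birth at rate at most $\Delta$. The family size $N$ of one particle at time $t$ is then dominated by a geometric variable of mean $e^{\Delta t}$, and so
\begin{equation}\label{eq:yule}
\bE\, e^{N/(2\mu)}\le2\qquad\text{for all }\mu\ge e^{\Delta t}.
\end{equation}
Second, the probability that arrows fail to traverse a given path of at most $j$ edges, in a given interval of length $t$, is at most
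\begin{equation}\label{eq:path}
\min\{j/t,\ 2^je^{-t/2}\}.
\end{equation}

\section{Observing the SIS Process}\label{sec:observe}

In this section, we introduce the property of observer sets which replaces the vertex cover condition, and state our main results.

\begin{defn}[Covering Radius and Growth]
The covering radius of $\Obs$ is the least $R$ with $N_R(\Obs)=V$. We write $R_k$ for the least covering radius of a set of $k$ nodes. The graph has growth rate $\gamma>0$ if every ball of integer radius $\rho\ge0$ has at least $\min\{n,e^{\gamma\rho}\}$ nodes.
\end{defn}

\begin{theorem}[Sensor--Budget Tradeoff]\label{thm:main}
For every $G$ and $1\le k<n$, there are an observer set of at most $k$ nodes and a controller with budget
\[
(W+\log^2n)\exp\big(C\sqrt{R_k}\big)
\]
such that $\bE\tau\le Cn^2$ from every initial state.
\end{theorem}

\begin{theorem}[Optimality of the Tradeoff]\label{thm:lower}
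There are absolute constants $c,\gamma,s_0>0$ with the following property. Let $s\ge s_0$, let $w\ge4$ be even, and let $n_0\ge ws$. There is a connected graph with $n\in[n_0,2n_0]$ nodes, degrees at most $8$, growth rate $\gamma$ and cutwidth $O(w+\log n)$, on which every controller with
\[
|\Obs|\le n/s,\qquad r\le w\exp\big(c\sqrt{\log s}\big)
\]
has $\bE\tau\ge\exp((ws)^c)$ from the all-infected state. The same conclusion holds with $w=1$ on every complete binary tree with $n\ge s$ nodes.
\end{theorem}

We close this section by comparing the two bounds. The centers of a maximal family of disjoint balls of radius $\rho$ have covering radius at most $2\rho$. It follows that $R_k\le2n/k$ on every connected graph, and that
\[
R_k\le2\big\lceil\gamma^{-1}\log(n/k)\big\rceil
\]
on a graph of growth rate $\gamma$. For fixed $\gamma$ and $s=n/k\ge2$, the factor in Theorem \ref{thm:main} is therefore $\exp(O(\sqrt{\log s}))$. Put differently, multiplying the budget by a large factor $\lambda$ reduces the fraction of nodes which must be observed to $\lambda^{-\Omega(\log\lambda)}$.

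Now take $w\ge(\log n)^{2+2/c}$ in Theorem \ref{thm:lower}, so that its time bound is superpolynomial. On these networks, a budget $O(w)$ suffices under full observation, while the least budget with $n/s$ optimally placed sensors is $w\exp(\Theta(\sqrt{\log s}))$. Likewise, the least budget on the complete binary tree is $\exp(\Theta(\sqrt{\log s}))$ whenever $(\log\log n)^2\le\log s\le\log n$.

\section{Feedback Control with a Given Observer Set}\label{sec:control}

In this section, we construct a controller for an arbitrary nonempty observer set. We state its guarantee first, and then build it in stages.

\begin{theorem}[Control with a Given Observer Set]\label{thm:radius}
Let $\Obs$ have covering radius at most $R$, where $R\ge1$ is an integer, and let $w\ge W$ be an integer. There is a controller with observer set $\Obs$ and budget
\[
e^{C_0\sqrt R}\,w+e^{C_0R}\log n
\]
such that $\bE\tau\le CR(n/w+\log n)$ from every initial state.
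\end{theorem}

In particular, for any fixed $\epsilon>0$, some set of $\lceil\epsilon n\rceil$ sensors attains the budget $O(W+\log n)$ of \cite{dot14}.

The square root arises from a balance. Treating a layer of depth $\ell$ at a rate near $e^{\ell}$ costs $e^{O(\ell)}$ per cut edge, and lets infection through at rate $e^{-\Omega(\ell^2)}$. Each leak can be found and removed at cost $e^{O(R)}$. Thus $\ell$ of order $\sqrt R$ makes the leaks affordable.

\subsection{Sweeping with a Barrier}\label{subsec:sweep}

Given an integer $T\ge1$, define
\begin{equation}\label{eq:params}
\begin{gathered}
D=2\Delta^{30}T,\qquad M=\Delta^{3D},\qquad\theta=1/(16M^2),\\
\ell=\lceil C_1\sqrt T\rceil,\qquad\Lambda=2\Delta e^{\ell}.
\end{gathered}
\end{equation}
Since $\Lambda\ge\ell^2$, we may fix $C_1$ so large that, for every $T$,
\begin{equation}\label{eq:small}
\max\big\{e^{2\Delta T-\Lambda},\ 2e^{4\Delta T-\ell(\ell-1)}\big\}\le\Delta^{-28D}.
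\end{equation}
To \emph{treat} a node is to heal it at rate $\Lambda$. A \emph{mark} is a point $(t,x)$ with $x\le\Lambda$, so the marks of a treated node are effective.

A \emph{sweep} along sets $A_0\subseteq A_1\subseteq\cdots$ proceeds in rounds of length $T+1$, with time measured from the start of each round. Throughout round $m$ it treats the \emph{barrier}
\[
B_m=U_m\setminus A_m,\qquad\text{where }U_m=N_{2\ell}(A_{m+1}).
\]
Let $S_m$ be the set of infected nodes in $N_\ell(A_m)$ at the start of round $m$, and let $\F_m$ be the entire past at that time. Our aim is to keep $S_m$ small.

A \emph{trajectory} is a path in time which jumps between neighboring nodes. It is \emph{regular} if it makes at most $D$ jumps, visits nodes of $B_m$ fewer than $\ell$ times, and spends total time less than $1$ in $B_m$. Visits are counted with repetition, and include the starting node.

The \emph{lineage} of an infected node of $U_m$ is the trajectory obtained by tracing its infectors backward. We stop on reaching time $0$ or a node outside $U_m$. In the second case, we extend the trajectory back to time $0$ at that node.

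\begin{lemma}[Leakage of the Barrier]\label{lem:barrier}
The following hold in round $m$, whatever additional healing is applied.

(i) A regular lineage starts in $S_m$ if it ends in $A_m$, or if it ends in $N_\ell(A_{m+1})$ at time $T+1$.

(ii) There is a random variable $Z_m$ which bounds both the number of irregular lineages at time $T+1$ and the number ending in $A_m$ at time $T$. With $\sigma_m=|S_m|+2\Delta|B_m|$, it satisfies
\[
\bE[Z_m|\F_m]\le M^{-9}\sigma_m,\quad
\bE[e^{2\theta Z_m}|\F_m]\le e^{\theta M^{-3}\sigma_m}.
\]
\end{lemma}

\begin{proof}
(i) A lineage which starts outside $S_m$ starts outside $N_\ell(A_m)$. To enter $A_m$, it must visit nodes at distances $\ell,\dots,1$ from $A_m$, and these all lie in $B_m$. Suppose instead that it avoids $A_m$ and ends in $N_\ell(A_{m+1})$ at time $T+1$. If it starts in $U_m$, it spends the whole round in $B_m$. Otherwise, it visits nodes at distances $2\ell,\dots,\ell+1$ from $A_{m+1}$. In each case it is irregular.

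(ii) Start a branching random walk with one particle on each node of $S_m\cup N_1(B_m)$, a set of at most $\sigma_m$ nodes. Each particle gives birth onto each neighbor at rate $1$, and dies at rate $\Lambda$ if it is in $B_m$. The trajectory of a particle follows its ancestors.

We couple this walk with the epidemic. One particle is attached to each infected node of $U_m$, and one to each node of $N_1(U_m)\setminus U_m$. An attached particle uses the arrows of its node, and also the marks if the node is in $B_m$. A child is attached if its birth coincides with an infection in $U_m$. All other particles use independent clocks, as does a particle whose node in $U_m$ is cured by additional healing. Attached particles occupy distinct nodes, so the walk has the stated law, and distinct lineages are trajectories of distinct particles.

Let $Z_m$ count the particles with irregular trajectories at time $T+1$. Particles in $A_m$ do not die, so $Z_m$ bounds both counts in the statement.

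Consider the contribution $Z$ of one initial particle. The expected number of its descendants at time $T+1$ which follow a walk $v_0,\dots,v_j$ is
\begin{equation}\label{eq:many}
\int\exp\Big(-\Lambda\sum_{i:\,v_i\in B_m}t_i\Big)\,dt_0\cdots dt_{j-1},
\end{equation}
where the holding times $t_0,\dots,t_j\ge0$ sum to $T+1\le2T$. There are at most $\Delta^j$ walks with $j$ jumps. Trajectories with more than $D$ jumps therefore contribute at most
\[
\sum_{j>D}\frac{(2\Delta T)^j}{j!}\le\Delta^{-29D}e^{2\Delta^{30}T}\le\Delta^{-28D}.
\]
Those spending time at least $1$ in $B_m$ contribute at most $e^{2\Delta T-\Lambda}$. For a walk with at least $\ell$ visits to $B_m$, multiply the integrand of \eqref{eq:many} by $\exp(4\Delta T-2\Delta\sum_{i<j}t_i)\ge1$ and integrate over all $t_0,\dots,t_{j-1}\ge0$, dropping the term in $t_j$. This gives the bound
\[
e^{4\Delta T}(2\Delta)^{-j}(2\Delta/\Lambda)^{\ell-1},
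\]
which sums over walks to at most $2e^{4\Delta T-\ell(\ell-1)}$. By \eqref{eq:small}, $\bE Z\le3\Delta^{-28D}\le M^{-9}$.

Let $N\ge Z$ be the size of the family. From \eqref{eq:yule} and $N\le4Me^{N/(4M)}$, we have $\bE[Ne^{4\theta N}]\le8M$. The Cauchy--Schwarz inequality gives
\[
\bE e^{2\theta Z}-1\le2\theta\,\bE[Ze^{2\theta N}]\le2\theta\sqrt{8M\,\bE Z}\le\theta M^{-3}.
\]
The families are independent, and both bounds follow.
\end{proof}

\subsection{Detecting and Removing Leaks}

Assign to each unobserved node a neighbor which is closer to $\Obs$. Following these assignments from a node gives its \emph{chain}, a path of at most $R$ edges ending in $\Obs$. Chains with different ends are disjoint. Call a set \emph{closed} if it contains the chain of each of its nodes. If $A_m$ is closed, the barrier cannot obstruct the passage of infection from a node of $A_m$ to its sensor.

Take $T=C_2R$, where the integer $C_2\ge4$ is fixed in the next proof. We add one feedback rule to the sweep. At time $T$ of round $m$, call each infected node of $\Obs\cap A_m$ an \emph{alarm}. During $[T,T+1]$, treat every node within distance $2D+R$ of an alarm. All responses wait until time $T$, so the response to one outbreak cannot prevent the detection of another in that round.

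\begin{lemma}[Contraction under Feedback]\label{lem:feedback}
Suppose that $A_m$ is closed. The number of regular lineages at time $T+1$ which start in $S_m$ is at most a random variable $\xi_m$ with
\[
\bE[\xi_m|\F_m]\le|S_m|/16,\quad
\bE[e^{2\theta\xi_m}|\F_m]\le e^{\theta|S_m|/4}.
\]
\end{lemma}

\begin{proof}
Call a trajectory \emph{open} if it jumps only along arrows and meets no mark while in $B_m$. Every lineage from $S_m$ is open. Conversely, up to time $T$, every open trajectory from $S_m$ carries infection.

Fix $v\in S_m$. Let $Y(t)$ be the set of endpoints at time $t$ of open regular trajectories from $v$. Let $Y'\subseteq Y(T+1)$ be the endpoints of those which meet no mark anywhere during $[T,T+1]$. Let $\mathcal D$ be the event that an open trajectory with at most $D+R$ jumps leads from $v$ to $\Obs\cap A_m$ at time $T$. On $\mathcal D$, the whole of $N_D(v)$ is treated during $[T,T+1]$. We may therefore take $\xi_m=\sum_{v\in S_m}\xi^v$, where
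\[
\xi^v=|Y'|+|Y(T+1)|\,\mathbf 1_{\mathcal D^c}.
\]
Counting trajectories as in \eqref{eq:many} gives $\bE|Y'|\le e^{2\Delta T-\Lambda}\le1/64$. For the second term, put
\begin{gather*}
t_1=T-2R,\qquad a=|Y(t_1)\cap A_m|,\\
y=\Delta^{R+1}\log_2(64M).
\end{gather*}
We distinguish large outbreaks from small ones.

If $a\ge y$, then $Y(t_1)\cap A_m$ contains at least $\log_2(64M)$ nodes with disjoint chains. By \eqref{eq:path}, these chains are traversed during $[t_1,T]$ with probability at least $1/2$ each, independently of one another and of the past. Any traversal implies $\mathcal D$. Since $|Y(T+1)|\le M$, this case contributes at most $1/64$ to $\bE\xi^v$.

Now suppose that $a<y$. A regular trajectory from $v$ cannot leave $U_m$, as that takes $\ell$ visits to $B_m$. It thus ends within distance $\ell$ of $v$ or of the last node of $A_m$ which it visited. That node remains in $Y$, because a trajectory can wait there. Hence
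\[
|Y(t_1)|\le(y+1)\Delta^{\ell+1}.
\]
If $Y(t_1)$ is nonempty, then so is $Y(1)\cap A_m$, since regular trajectories spend less than one unit of time in $B_m$. For $\mathcal D$ to fail, the chain of the first node of $Y(1)\cap A_m$ must not be traversed during $[1,t_1]$. This event is determined by time $t_1$, and has probability at most $2^Re^{-(t_1-1)/2}$. Given the past at $t_1$, the mean of $|Y(T+1)|$ is at most $e^{\Delta(2R+1)}|Y(t_1)|$. This case therefore contributes at most
\begin{multline*}
2^Re^{-(t_1-1)/2}(y+1)\Delta^{\ell+1}e^{\Delta(2R+1)}\\
\le\exp\big(C(R+\sqrt T)-T/2\big),
\end{multline*}
where $C$ does not depend on $C_2$. We fix $C_2$ so that this is at most $1/64$ for all $R\ge1$. Then $\bE\xi^v\le1/16$.

For the exponential moment we use a coloring argument, as in \cite{janson}. The variable $\xi^v$ is at most $2M$, and depends only on the arrows and marks inside $N_{D+R}(v)$. Balls of radius $2(D+R)$ have at most $M$ nodes, so $S_m$ splits into $M$ classes within which the $\xi^v$ are independent. H\"older's inequality and the bound $e^x\le1+2x$ on $[0,1]$ give
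\[
\bE[e^{2\theta\xi_m}|\F_m]\le\prod_{v\in S_m}\big(\bE e^{2\theta M\xi^v}\big)^{1/M}\le e^{\theta|S_m|/4}.\qedhere
\]
\end{proof}

\subsection{Convergence of the Closed Loop}

We now prove Theorem \ref{thm:radius}. Let $A_m$ be the union of the chains of the nodes in $P_{mw}$. These sets are closed, and $|A_{m+1}\setminus A_m|\le(R+1)w$. Every node of $A_m\setminus P_{mw}$ lies on the chain of the outer endpoint of an edge leaving $P_{mw}$. Thus $\cut(A_m)\le w+\Delta(R+1)w$, and \eqref{eq:volume} gives
\[
|B_m|\le b:=CRw\Delta^{2\ell}.
\]

An \emph{attempt} consists of $\lceil n/w\rceil+\lceil\log_2(4n)\rceil\le4n$ rounds of the sweep with feedback. We first analyze an attempt without imposing a budget.

Put $\Xi_m=\xi_m+Z_m$. By the two lemmas, $|S_{m+1}|\le\Xi_m$, and the Cauchy--Schwarz inequality gives
\[
\bE[e^{\theta\Xi_m}|\F_m]\le\exp\big(\theta|S_m|/2+\theta\Delta bM^{-3}\big).
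\]
Since $A_0$ is empty, so is $S_0$, whatever the initial state. Induction and Jensen's inequality yield $\bE e^{\theta\Xi_m}\le\exp(2\theta\Delta bM^{-3})$ for all $m$. By Markov's inequality and a union bound, with probability at least $3/4$ every round satisfies
\[
\Xi_m\le\Xi^*:=2\Delta bM^{-3}+16M^2\log(16n).
\]
By Lemma \ref{lem:barrier}, round $m$ has at most $M|S_m|+Z_m$ alarms. Each causes at most $M$ nodes to be treated. On the event above, the total healing rate is thus at most
\begin{equation}\label{eq:cap}
\Lambda(b+2M^2\Xi^*)\le\Lambda\big(2b+32M^4\log(16n)\big).
\end{equation}
As $\ell=O(\sqrt R)$ and $M=e^{O(R)}$, this is within the claimed budget for a suitable $C_0$.

For $m\ge\lceil n/w\rceil$ we have $A_m=V$ and $B_m=\emptyset$. Then $S_m$ is the whole infected set, and the lemmas give
\begin{equation}\label{eq:decay}
\bE[\,|S_{m+1}|\mid\F_m]\le|S_m|/2.
\end{equation}
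The attempt therefore ends in extinction with probability at least $3/4$.

Our controller runs attempts repeatedly, and abandons one whenever it would exceed \eqref{eq:cap}. Given any past, an attempt succeeds with probability at least $1/2$. Its duration is at most $CR(n/w+\log n)$, which proves the theorem.\hfill$\square$

\begin{remark}[Geometric Decay without Inference]
Take $A_m=V$ from the start, and impose no budget. By \eqref{eq:decay}, the expected number of infected nodes halves in every round. The expected total expenditure is at most $4\Lambda M^2=e^{O(R)}$ times the initial number of infected nodes, independently of $n$. The controller reads its sensors once per round and computes no posterior.
\end{remark}

\section{Observer Sets for Small Cutwidth}\label{sec:check}

The term $e^{C_0R}\log n$ in Theorem \ref{thm:radius} pays for individual leaks, and it dominates when $W$ is small. In this section, we remove it by placing the sensors along cuts.

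\begin{theorem}[Control with Observed Cuts]\label{thm:check}
Let $1\le s\le n$ and $w=W+\lceil\log n\rceil$. There are an observer set of at most $n/s$ nodes and a controller with budget $w\exp(C\sqrt{\log(sw)})$ such that $\bE\tau\le Cn^2$ from every initial state.
\end{theorem}

The controller sweeps short stretches of the ordering without feedback, and uses observations to retain its progress. We give the proof in four parts.

\subsubsection*{\textbf{Placement of the Sensors}}
Use the parameters \eqref{eq:params} with $T=\lceil C_4\log(sw)\rceil$, and put
\begin{gather*}
u=w\Delta^\ell,\qquad L=\lceil C_3(suT)^2\rceil,\\
t_0=1+\min\{L,n\}(T+1).
\end{gather*}
We choose $C_3$ first and $C_4$ afterward. Let $J\ge0$ be the least integer with $2^JL\ge n$. For $0\le a\le2^J$, define the \emph{checkpoint} $K_a=N_\ell(P_{aL})$. These sets increase from $\emptyset$ to $V$, and $\cut(K_a)\le u$ by \eqref{eq:volume}.

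If $0<a<2^J$ is an odd multiple of $2^\nu$, let $j_a$ be the least integer with
\begin{equation}\label{eq:depth}
\Delta^{4j_a}\ge32\,u\,4^\nu t_0.
\end{equation}
We observe all nodes of $K_a$ within distance $j_a$ of $V\setminus K_a$. There are none if $aL\ge n$. Otherwise, since $t_0\le3LT$, their number is at most
\[
u\Delta^{j_a}\le u\Delta(96uLT)^{1/4}2^{\nu/2}.
\]
Each $\nu$ occurs for at most $n/(2^\nu L)$ indices with $aL<n$. Summing over $\nu$, we obtain
\[
|\Obs|\le Cn\,u^{5/4}T^{1/4}L^{-3/4}\le n/s
\]
once $C_3$ is large enough.

\subsubsection*{\textbf{Advancing by One Checkpoint}}
Suppose that $K_a$ is clean. Run $\min\{L,n\}$ rounds of the sweep of Section \ref{subsec:sweep} along $A_m=P_{aL+m}$, with no alarms. Here $S_0=\emptyset$ and $|B_m|\le w\Delta^{2\ell}\le u^2$. By Lemma \ref{lem:barrier}, if $S_m$ is empty then $|S_{m+1}|\le Z_m$. So $K_{a+1}$ is clean at the end, except with probability at most
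\begin{equation}\label{eq:advance}
2\Delta u^2LM^{-9}\le1/16.
\end{equation}
This holds for large $C_4$, because $\log(u^2L)\le C(\log(sw)+\sqrt T)$ with $C$ independent of $C_4$, while $M\ge e^T$.

\subsubsection*{\textbf{Holding a Checkpoint}}
At all times, in addition to any sweep, we heal one infected observed node at rate $\Gamma=C_5u$, if there is one. We choose it from $K_a$ with $a$ as small as possible. By \eqref{eq:depth}, $j_a\le C(\log n+\log u)\le Cu$. We may therefore fix $C_5$ so that $\Gamma\ge4\Delta^4(u+\Delta j_a)$ for every $a$.

An \emph{intrusion} begins when a clean $K_a$ acquires an infected node, and ends when $K_a$ is next clean. It becomes a \emph{breach} at its $(j_a+1)$st infection inside $K_a$. Until then, all infected nodes of $K_a$ are within distance $j_a$ of the complement, and so are observed. Healings in $K_a$ then occur at rate at least $\Gamma$, and infections at rate at most $u+\Delta j_a$.

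A breach requires $j_a$ infections among the first $2j_a$ transitions in $K_a$ after the intrusion begins. Its probability is thus at most $4^{j_a}(4\Delta^4)^{-j_a}=\Delta^{-4j_a}$. Intrusions begin at rate at most $u$. By \eqref{eq:depth}, given any past,
\begin{equation}\label{eq:hold}
\Pr\left(\begin{gathered}\text{an intrusion beginning in the next}\\ 2\cdot4^\nu t_0\text{ time units becomes a breach}\end{gathered}\right)\le\frac1{16}.
\end{equation}
We say that $K_a$ is \emph{held} if it is clean, or is in an intrusion which has not become a breach. The empty checkpoint $K_0$ is always held.

\subsubsection*{\textbf{The Schedule}}
We define a procedure $\Pi(a,b)$ for each dyadic subinterval $[a,b]$ of $[0,2^J]$ with integer endpoints. The procedure $\Pi(a,a+1)$ first waits, for at most one unit of time, until no observed node of $K_a$ is infected. It then sweeps as above, and idles until its duration is $t_0$.

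If $b-a=2^{\nu+1}$ and $a'$ is the midpoint, a \emph{pass} consists of $\Pi(a,a')$ followed by $\Pi(a',b)$. The procedure $\Pi(a,b)$ makes two passes, and so lasts $4^{\nu+1}t_0$.

Say that $\Pi(a,b)$ \emph{fails} if $K_a$ is held throughout it but $K_b$ is never clean during it. We claim that, given any past, it fails with probability at most $1/8$.

First let $b=a+1$. If $K_a$ is held and the wait runs out, then a single intrusion has lasted one unit of time without a breach. It has at most $j_a$ healings, which occur at rate at least $\Gamma$, so this has probability at most $j_a/\Gamma\le1/16$. If $K_a$ is held and the wait does not run out, the sweep starts with $K_a$ clean, and \eqref{eq:advance} applies.

For a longer interval, failure requires one of three events in each pass. Either $\Pi(a,a')$ fails, or an intrusion into $K_{a'}$ which begins during the pass becomes a breach, or $\Pi(a',b)$ fails. By induction and \eqref{eq:hold}, their total conditional probability is at most $5/16$. As $(5/16)^2<1/8$, the claim follows.

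The controller repeats $\Pi(0,2^J)$. Each run lasts $4^Jt_0\le Cn^2$, and produces extinction with probability at least $7/8$. The budget used is at most $\Lambda w\Delta^{2\ell}+\Gamma=we^{O(\sqrt T)}$. This proves Theorem \ref{thm:check}.\hfill$\square$

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $R=R_k\ge1$ and $s=n/k$, so that $s\le\Delta^{R+1}$. If $e^{C_0R}\log n\le W+\log^2n$, then $R=O(\log n)$, and we apply Theorem \ref{thm:radius} with $w=W$. Otherwise, $\log n<e^{C_0R}$ and $W<e^{2C_0R}$. Then $\log(sw)\le CR$ in Theorem \ref{thm:check}, and we apply that theorem.
\end{proof}

\begin{remark}[Tractability]
The proofs apply to any ordering, with $W$ replaced by its width. An ordering of width $O(W\log^2n)$ can be found in polynomial time \cite{lr}, as can $k$ nodes with covering radius at most $2R_k$ \cite{gonzalez}. Given these, the sets used by both controllers are computed by breadth-first search.
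\end{remark}

\section{Limits of Control under Sparse Observation}\label{sec:lower}

In this section, we prove Theorem \ref{thm:lower}. We show that some part of the network is effectively under open-loop control for intervals of length $\Theta(\log s)$. In each interval, unseen escapes infect more nodes than the budget can cure. Constants here are absolute, $s$ is assumed large, and symbols from the previous two sections are redefined.

\subsubsection*{\textbf{The Network}}
There is $\varphi>0$ such that, for each even $w\ge4$, some $3$-regular graph $H$ on $w$ nodes has $\cut(S)\ge\varphi\min\{|S|,w-|S|\}$ for all $S$ \cite{bollobas}. For $w=1$, let $H$ be a single node. Put
\[
h=\Big\lfloor\frac{\log s}{150}\Big\rfloor,\quad T=18h,\quad c_0=\min\Big\{\frac1{16},\frac\varphi{80}\Big\}.
\]
Form a \emph{block} by making each node of $H$ the root of a complete binary tree of height $h$. A block has $L=w2^h$ leaves and at most $ws$ nodes. Take the fewest blocks which have at least $n_0$ nodes in total. Choose one root in each, and join the chosen roots into a balanced binary tree.

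The resulting graph has degrees at most $8$. Order it block by block and tree by tree, using depth-first order on every binary tree. This shows that its cutwidth is $O(w+\log n)$.

To verify the growth condition, note that balanced binary trees and the graphs $H$ have a common growth rate. Suppose that $G_1$ and $G_2$ have growth rate $\gamma'\le\log2$, and attach a copy of $G_2$ at every node of $G_1$. If $G_2$ has diameter $d_2$, it has at least $e^{\gamma'd_2/2}$ nodes. A ball of radius $\rho<2d_2$ has at least $e^{\gamma'\rho/4}$ nodes in its own copy. A larger ball contains all copies attached within distance $\rho-2d_2$ of its own. The new graph thus has growth rate $\gamma'/4$, and we apply this observation twice.

From now on, we use only that degrees are at most $8$ and that $q$ disjoint blocks cover at least half of the nodes. In particular, $n/q\le w2^{h+2}$. These properties also hold, with $w=1$, for a complete binary tree with $n\ge s$ nodes.

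\subsubsection*{\textbf{A Block Hidden from the Sensors}}
Divide time into epochs of length $T$. For a given epoch, let $\Rev\supseteq\Obs$ be the set of nodes from which a time-ordered sequence of its arrows, effective or not, leads to $\Obs$.

Condition on the past, the controller's randomness, the set $\Rev$, and the epoch's labeled arrows into $\Rev$ and points at $\Rev$. Call this information $\mathcal G$. Deleting all other arrows and points of the epoch does not change the observed trajectory, by induction over event times. Hence the controls throughout the epoch are determined by $\mathcal G$. Moreover, following arrows backward from $\Obs$ shows that the event $\{\Rev=S\}$ depends only on the arrows into $S$. Given $\mathcal G$, the remaining arrows and points therefore keep their independent Poisson laws.

In reversed time, $\Rev$ is dominated by independent branching random walks without deaths, one from each $o\in\Obs$. Let $Z_{o,Q}$ count the particles of the walk from $o$ which lie in block $Q$, and put $\vartheta=e^{-8T}/2$. Since $e^x-1$ is superadditive on $[0,\infty)$, \eqref{eq:yule} gives
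\[
\sum_Q\log\bE e^{\vartheta Z_{o,Q}}\le\bE\big[e^{\vartheta\sum_QZ_{o,Q}}-1\big]\le1.
\]
Summing over $o$ and averaging over blocks, we find $Q$ with
\[
\log\bE e^{\vartheta|\Rev\cap Q|}\le\frac{|\Obs|}q\le\frac{w2^{h+2}}s\le z:=\frac{c_0\vartheta w}6.
\]
The last inequality uses $s\ge e^{150h}$. Note that $w/s\le z\le w$. We fix this block, which does not depend on the epoch. Markov's inequality, applied to $e^{\vartheta|\Rev\cap Q|}-1$, gives
\begin{equation}\label{eq:hidden}
\Pr\big(|\Rev\cap Q|\ge c_0w/3\big)\le\frac{e^z-1}{e^{2z}-1}=\frac1{1+e^z}.
\end{equation}

\subsubsection*{\textbf{Opportunities for Escape}}
Let $x_m$ be the number of infected leaves of $Q$ at the start of epoch $m$, and let $\F_m$ be the past at that time. Suppose that $L/4\le x_m\le L/2$.

Call a tree of $Q$ a \emph{source} if at least $1/8$ of its leaves are infected, and a \emph{target} if at least $1/4$ are susceptible. There are at least $w/8$ sources and $w/4$ targets, and every tree is one or the other. A \emph{pair} consists of a source and a target which are equal or have adjacent roots.

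There are at least $c_0w$ disjoint pairs. This is immediate if at least $w/16$ trees are both sources and targets. Otherwise, at least $w/16$ trees are not targets. Then at least $\varphi w/16$ edges of $H$ join these trees to targets, and a fifth of those edges can be chosen to form a matching.

Write $\lambda=\exp(c\sqrt{\log s})$ and $\kappa=\lceil3\lambda T/c_0\rceil$. Let $d$ be the least integer with $2^d>32\kappa$, and put
\[
p=\frac1{4e^2}\big(2\kappa(2d+1)\big)^{-2(2d+1)},\qquad g=2^{h/2}.
\]
We have $\log(1/p)=O(\log^2\kappa)$ and $\log\kappa\le c\sqrt{\log s}+\log h+O(1)$. For small $c$ and large $s$, it follows that
\begin{equation}\label{eq:sizes}
p\ge2^{-h/8},\qquad\lambda T\le2^{h/8},\qquad2^{h-d-3}\ge g.
\end{equation}

The \emph{expenditure} on a subgraph is the integral over the epoch of its terms in \eqref{eq:budget}. Call a pair \emph{exposed} if it avoids $\Rev$ and has expenditure at most $\kappa$, including the edge between its roots. The total expenditure is at most $\lambda wT$. Thus, outside the event in \eqref{eq:hidden}, at least $c_0w/3$ of our disjoint pairs are exposed.

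\begin{lemma}[Unseen Escapes]\label{lem:escape}
Given $\mathcal G$, there are independent events of probability at least $p$, one for each exposed pair, on which at least $g$ susceptible leaves of that pair become infected during the epoch.
\end{lemma}

\begin{proof}
Call a subtree rooted at depth $d$ a \emph{branch}. At least $2^d/8$ branches of the source contain an infected leaf. At least $2^d/8$ branches of the target have at least $1/8$ of their leaves susceptible. Fewer than $4\kappa<2^d/8$ branches of the pair have expenditure above $1/4$. We can therefore choose one branch of each kind with expenditure at most $1/4$; the two may coincide. Their roots are joined by a path of at most $2d+1$ edges.

The middle third of the epoch contains an interval $I$ of length $1/\kappa$ during which the expenditure on the pair is at most $1$. Consider the following events.

\begin{enumerate}
\item There is no effective point in either branch during the epoch, or on the path during $I$.
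\item In the first third of the epoch, effective arrows lead from a specified infected leaf of the source branch to its root.
\item During $I$, effective arrows traverse the path.
\item In the last third, effective arrows lead from the root of the target branch to all of its leaves.
\end{enumerate}

The first event has probability at least $e^{-2}$. The second and fourth each have probability at least $1/2$. Indeed, by \eqref{eq:path}, the required arrows are present except with probability $4^he^{-T/6}\le1/4$. Also, $1-\beta\le1/\beta-1$, so the expected number of ineffective arrows in either branch is at most $1/4$.

For the third event, give the edges of the path consecutive slots in $I$ of length $t=1/(\kappa(2d+1))$. On its slot, an edge satisfies $\int1/\beta\le1+t\le2$. By Cauchy--Schwarz, $\int\beta\ge t^2/2$, so the edge has an effective arrow there with probability at least $t^2/4$.

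The four events are independent, and so all occur with probability at least $p$. They then infect every leaf of the target branch, at least $g$ of which were susceptible by \eqref{eq:sizes}. Different pairs use disjoint sets of arrows and points.
\end{proof}

\subsubsection*{\textbf{Survival of the Epidemic}}
Let $J^+$ count infections of leaves of $Q$ during the epoch, and let $J^-$ count all effective points. Then $x_{m+1}\ge x_m+J^+-J^-$. Put $\theta=(1+z)/(wg)$, so that $\theta g\le2$ and $\theta\le1/2$.

Effective points occur at rate at most $r\le\lambda w$. In every state, therefore,
\begin{equation}\label{eq:loss}
\bE[e^{2\theta J^-}|\F_m]\le e^{4\theta rT}\le\exp\big(4\cdot2^{-3h/8}(1+z)\big).
\end{equation}
Now let $L/4\le x_m\le L/2$. Since $1-e^{-2\theta g}\ge\theta g/3$, Lemma \ref{lem:escape} and \eqref{eq:hidden} give
\[
\bE[e^{-2\theta J^+}|\F_m]\le\frac{1+e^{z-v}}{1+e^z},\qquad v=\frac{c_0p(1+z)}9.
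\]
As a function of $v$, the logarithm of this bound is convex and vanishes at $0$. At $v=1+z$ it is at most $-(1+z)/3$, because $1+e^z\ge2e^{z/2}$. Hence
\begin{equation}\label{eq:gain}
\bE[e^{-2\theta J^+}|\F_m]\le\exp\big(-c_02^{-h/8}(1+z)/27\big).
\end{equation}
For large $h$, the product of the bounds \eqref{eq:loss} and \eqref{eq:gain} is at most $1$. By Cauchy--Schwarz,
\[
\bE[e^{-\theta x_{m+1}}|\F_m]\le e^{-\theta x_m}.
\]
If instead $x_m>L/2$, then \eqref{eq:loss} and $rT\le L/16$ bound the left side by $e^{-3\theta L/8}$.

Let $m^*$ be the first $m$ with $x_m<L/4$. Starting from $x_0=L$, the last two bounds give
\[
\bE\exp(-\theta x_{\min\{m,m^*\}})\le(m+1)e^{-3\theta L/8}.
\]
It follows that
\[
\Pr(\tau\le mT)\le\Pr(m^*\le m)\le(m+1)e^{-\theta L/8}.
\]
Finally,
\[
\theta L=2^{h/2}(1+z)\ge s^{1/500}(1+w/s)\ge(ws)^{1/1000}.
\]
Taking $m+1=\lfloor e^{\theta L/8}/2\rfloor$ yields $\bE\tau\ge\exp((ws)^c)$ for $c<1/1000$ and large $s$. This proves Theorem \ref{thm:lower}.\hfill$\square$

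\section{Summary and Future Work}

We have bounded the budget needed to eradicate an SIS epidemic on a bounded-degree network in terms of its cutwidth and the radius which the available sensors can cover. For networks of exponential growth, the resulting tradeoff between sensors and budget is optimal in the worst case, up to the constant in the exponent and polylogarithmic terms.

Several questions remain. On networks of slow or uneven growth, $R_k$ can be much larger than $\log(n/k)$, and we do not know whether the factor $\exp(O(\sqrt{\log(n/k)}))$ is always attainable. Our detection argument uses the fact that untreated nodes stay infected, so spontaneous recovery may lead to a different tradeoff. Finally, our constants are very large, and a practical controller would need a finer choice of barriers and treatment radii.

\end{document}
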